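\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy Bounds for Diffusion Sampling:\\ A Proof by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghapour and Bayraktar showed that the KL discretization error of a diffusion
sampler for a Gaussian mixture is linear in the Shannon entropy of the mixture
weights, up to a squared logarithm, in every dimension. We give a short
elementary proof of their theorem. Their argument and the shorter
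discrete-time analyses of the same sampler reach the entropy through the
I-MMSE identity. We replace that identity by one application of Jensen's
inequality. On a grid with geometrically growing steps, the total error is
then bounded by a small multiple of itself plus a small multiple of the
entropy, and the theorem follows by rearranging. The proof uses no stochastic
calculus and no derivative or integral in the noise level. It keeps the
original hypotheses and yields the original bound, with one logarithm to spare.
\end{abstract}

\section{Introduction}

A diffusion sampler turns noise into data through a sequence of denoising
steps, and in applications the number of steps is far below the dimension of
the data. One explanation is that the cost depends on how much information the
sampler has to generate. Aghapour and Bayraktar~\cite{AB} made this precise for
targets
\[
    Z=U+\eps G_0,\qquad U=\mu_J,
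\]
where $J$ is a discrete label and $G_0$ is an independent standard Gaussian
vector. Let $R=\E\norm{Z}^2$, let the sampler run from noise level $T$ down to
$\delta$, and put $\ell=\log_+\frac{R}{2H(J)(\delta+\eps^2)}$. Their Theorem~1
states that for each integer $K\ge4(2+\ell)$ there is a $K$-step grid on which
\begin{equation}
\label{eq:AB}
    \KL(P_\delta\,\|\,\widehat P_{T-\delta})
    \le \frac{R}{2T}+\frac{4H(J)}{K}(2+\ell)^2+\frac12e_{\mathrm{apx}} .
\end{equation}
Here $P_\delta$ is the target at noise level $\delta$, $\widehat P_{T-\delta}$
is the output law, and $e_{\mathrm{apx}}$ measures the score error.

How much machinery does \eqref{eq:AB} require? The proof in \cite{AB} uses
time reversal of a diffusion, a Girsanov-type bound, a martingale
representation of the error through the minimum mean-square error (MMSE), the
I-MMSE identity~\cite{GSV}, and a two-regime grid with several boundary cases.
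The discrete-time method of Reeves and Pfister~\cite{RP} dispenses with the
stochastic calculus, but its main estimate still comes from the I-MMSE
identity. We show that Bayes' rule, Jensen's inequality and the chain rule for
KL are enough.

The key observation concerns a single Gaussian mixture $Y=V+G$. Its density $f$
relative to the standard Gaussian $G$ is log-convex, and
$\nabla\log f(Y)=\E[V\mid Y]$. The tangent to $\log f$ at $Y$, evaluated at
$G=Y-V$, gives
\begin{equation}
\label{eq:idea}
    \KL\bigl(\Law(Y)\,\|\,\Law(G)\bigr)\le\E\norm{\E[V\mid Y]}^2 .
\end{equation}
So the error of one step is at most the step size times the drop in MMSE.
Bayes' rule, in turn, expresses the MMSE through that same error and the drop
in the conditional entropy of $J$. On a suitable grid these two facts sum to
\[
    D\le\theta\,\bigl(4H(J)+2D\bigr),\qquad \theta\le\frac{1+\ell}{K},
\]
where $D$ is the total discretization error. Solving for $D$ proves
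\eqref{eq:AB} with $8(1+\ell)$ in place of $4(2+\ell)^2$. Countably infinite
mixtures and discrete targets ($\eps=0$) need no separate treatment.

\section{Related Work}

\paragraph{Pathwise KL analyses.}
The usual route to a KL guarantee compares the sampler with the reverse
diffusion by Girsanov's theorem \cite{CCL,BDDD}. Entropy bounds were obtained
along this route in \cite{ABZ} and, with linear dependence on $H(J)$, in
\cite{AB}. Our model, sampler, assumptions and scale $\alpha=2H(J)/R$ all come
from \cite{AB}. Earlier, Li, Cai and Wei~\cite{LCW} proved dimension-free
total-variation bounds for approximate Gaussian mixtures.

\paragraph{Discrete-time information-theoretic analyses.}
The closest work is \cite{RP}, which offers the simplest route to a bound like
\eqref{eq:AB} that we know of. Its Lemma~2 writes the KL error exactly as a
Riemann sum of the MMSE minus a mutual information, plus a score error. Its
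Theorem~2 bounds this expression for geometrically growing steps, exact
denoisers and a start at zero signal-to-noise ratio (SNR). The exact identity
and the form of the grid used below are theirs. A bound with a single logarithm
is also implicit in their theorem, once mutual information is bounded by
entropy, so we do not claim that rate as new. Wainwright~\cite{W} controls the
same kind of scheme on any grid by a weighted integral of the derivative of the
MMSE, and also obtains entropy bounds with a single logarithm.

Both papers link the MMSE to information by quoting the I-MMSE identity. That
identity is a theorem about a continuum of noise levels, and its standard
proofs use a low-SNR expansion of mutual information, differentiation with
Gaussian integration by parts, or stochastic calculus. Our contribution is to
remove it. The weaker inequality \eqref{eq:idea} takes a few lines to prove,
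and the summation absorbs what it loses.

\paragraph{Logarithmic Sobolev inequalities for convex functions.}
Inequality \eqref{eq:idea} is the log-convex case of Gross's
inequality~\cite{Gross}, weakened by a factor of two. Combining Jensen's
inequality with a tangent bound is a familiar way to prove such inequalities
for convex or semi-convex functions; see Ledoux~\cite{Ledoux} and Gozlan,
Roberto and Samson~\cite{GRS}. We borrow this idea but use none of these
results. For a mixture, the coupling $(G,V+G)$ makes the mean of the tangent
term equal to the right side of \eqref{eq:idea}, so nothing is left to
estimate.

\medskip
Section~\ref{sec:setup} describes the sampler. Section~\ref{sec:analysis}
states the theorem and proves the one-step estimate, and
Appendix~\ref{app:main} sums it.

\section{Problem Setup and Sampling Procedure}
\label{sec:setup}

Fix $\eps\ge0$ and $0<\delta<T$. The target $Z=U+\eps G_0$ in $\R^d$ is noised
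as $X_t=Z+W_t$, where $W$ is a standard Brownian motion independent of
$(J,G_0)$. Write $P_t$ for the law of $X_t$ and $p_t$ for its density. By
Tweedie's formula, the posterior means of the data and of the center are
\[
\begin{aligned}
    m_t(x)&:=\E[Z\mid X_t=x]=x+t\,\nabla\log p_t(x),\\
    M_t(x)&:=\E[U\mid X_t=x]=x+(t+\eps^2)\nabla\log p_t(x).
\end{aligned}
\]
Putting a learned score $\widehat s_t$ in place of $\nabla\log p_t$ on the
right defines $\widehat m_t$ and $\widehat M_t$. In particular,
\begin{equation}
\label{eq:convert}
    M_t-\widehat M_t=\frac{t+\eps^2}{t}\,(m_t-\widehat m_t).
\end{equation}

For a grid $T=t_0>t_1>\dots>t_K=\delta$, set
\[
    \eta_k:=\frac1{t_k+\eps^2},\qquad
    h_k:=\eta_k-\eta_{k-1},\qquad
    a_k:=\frac{\eta_{k-1}}{\eta_k},\qquad
    \sigma_k:=\sqrt{\frac{1-a_k}{\eta_k}},
\]
so that $(1-a_k)/\sigma_k=\sqrt{h_k}$. The sampler of \cite{AB} draws
$\widetilde Y_0\sim\mathcal N(0,TI_d)$ and iterates
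\begin{equation}
\label{eq:sampler}
    \widetilde Y_k
    =a_k\widetilde Y_{k-1}
    +(1-a_k)\widehat M_{t_{k-1}}(\widetilde Y_{k-1})
    +\sigma_k\xi_k
\end{equation}
with fresh standard Gaussian vectors $\xi_k$. Its output law is
$\widehat P_{T-\delta}:=\Law(\widetilde Y_K)$. In \cite{AB} the sampler is also
written as a piecewise linear SDE whose values on the grid are
\eqref{eq:sampler}. We need only these values.

\section{Analysis of the Sampler}
\label{sec:analysis}

We work under the two hypotheses of \cite{AB}.

\begin{assumption}[Gaussian mixture target]
\label{ass:target}
We have $Z=U+\eps G_0$ and $U=\mu_J$, where $J$ takes countably many values,
the $\mu_j$ are fixed vectors in $\R^d$, and $G_0\sim\mathcal N(0,I_d)$ is
independent of $J$. The Shannon entropy $H(J)$ and the second moment
$R:=\E\norm{Z}^2$ are finite.
\end{assumption}

\begin{assumption}[Score error]
\label{ass:score}
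On the grid used by the sampler,
\[
    \sum_{k=1}^K\Bigl(\frac1{t_k}-\frac1{t_{k-1}}\Bigr)
    \E\norm{(m_{t_{k-1}}-\widehat m_{t_{k-1}})(X_{t_{k-1}})}^2
    \le e_{\mathrm{apx}} .
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:target} hold with $H(J)>0$ and $R>0$. Put
$\eta_{\min}:=(T+\eps^2)^{-1}$, $\eta_{\max}:=(\delta+\eps^2)^{-1}$, and
\[
    \alpha:=\frac{2H(J)}{R},\qquad
    \ell:=\log_+\frac{\eta_{\max}}{\alpha},\qquad
    \Lambda:=\log\Bigl(1+\frac{\eta_{\max}-\eta_{\min}}{\alpha}\Bigr),
\]
where $\log_+x=\max\{\log x,0\}$. For an integer $K>2\Lambda$, use the grid
given by
\begin{equation}
\label{eq:grid}
    \eta_k=\eta_{\min}+\alpha\bigl(e^{k\Lambda/K}-1\bigr),
    \qquad 0\le k\le K .
\end{equation}
If Assumption~\ref{ass:score} holds on this grid, then
\begin{equation}
\label{eq:main}
    \KL(P_\delta\,\|\,\widehat P_{T-\delta})
    \le\frac{R}{2T}+\frac{4H(J)\,\Lambda}{K-2\Lambda}+\frac12e_{\mathrm{apx}} .
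\end{equation}
Every integer $K\ge4(2+\ell)$ is allowed, and for such $K$ the middle term is
at most $8H(J)(1+\ell)/K$. In particular, \eqref{eq:AB} holds.
\end{theorem}

Thus any $K\ge\max\{4(2+\ell),\,8H(J)(1+\ell)/\xi\}$ makes the discretization
term at most $\xi$.

\paragraph{Proof sketch.}
Given the current point, an exact reverse step is a Gaussian mixture, whereas a
step of the sampler is a single Gaussian. Lemma~\ref{lem:mixture} gives a
formula and an upper bound for the divergence between two such laws, and
Lemma~\ref{lem:step} applies them to the sampler. In Appendix~\ref{app:main} we
sum the upper bound by parts and use the formula to evaluate the remaining sum.
Below, $I(J;Y)=H(J)-H(J\mid Y)$.

\begin{lemma}
\label{lem:mixture}
Let $J$ be any discrete variable of finite entropy, and let $V=v_J\in\R^d$ be
centered and square-integrable. Let $Y=V+G$, where $G\sim\mathcal N(0,I_d)$ is
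independent of $J$, and put $\Delta:=\frac12\E\norm{V}^2-I(J;Y)$. Then, for
every $b\in\R^d$,
\[
    \KL\bigl(\Law(Y)\,\|\,\mathcal N(b,I_d)\bigr)=\Delta+\tfrac12\norm{b}^2,
    \qquad\text{and}\qquad
    \Delta\le\E\norm{\E[V\mid Y]}^2 .
\]
\end{lemma}

\begin{proof}
Let $w_j=\mathbb P(J=j)$. The density of $Y$ relative to $\mathcal N(0,I_d)$
and the posterior weights of $J$ are
\[
    f(y)=\sum_jw_je^{\ip{v_j}{y}-\norm{v_j}^2/2},
    \qquad
    w_j(y)=\frac{w_je^{\ip{v_j}{y}-\norm{v_j}^2/2}}{f(y)} .
\]
Evaluating the second formula at $(J,Y)$ gives
\[
    \log f(Y)=\tfrac12\norm{V}^2+\ip{V}{G}+\log w_J-\log w_J(Y).
\]
Each term is integrable, so $\E\log f(Y)=\Delta$. The log-density of
$\mathcal N(b,I_d)$ relative to $\mathcal N(0,I_d)$ is
$\ip{b}{y}-\norm{b}^2/2$. Since $\E Y=0$, the identity follows.

For the inequality, let $g(y):=\sum_jw_j(y)v_j=\E[V\mid Y=y]$. The series
converges absolutely for every $y$, as each exponential above is at most
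$e^{\norm{y}^2/2}$. By Jensen's inequality, for all $y,v\in\R^d$,
\[
    \frac{f(y-v)}{f(y)}=\sum_jw_j(y)e^{-\ip{v_j}{v}}\ge e^{-\ip{g(y)}{v}} .
\]
Take $(y,v)=(Y,V)$ and use $\log x\le x-1$:
\[
    \log f(Y)\le\log f(G)+\ip{g(Y)}{V}\le f(G)-1+\ip{g(Y)}{V}.
\]
Now take expectations. We have $\E f(G)=1$, and
$\E\ip{g(Y)}{V}=\E\norm{g(Y)}^2$ by conditioning on $Y$.
\end{proof}

Along the grid we track the MMSE and the remaining entropy,
\[
    q_k:=\E\norm{U-M_{t_k}(X_{t_k})}^2,
    \qquad
    H_k:=H(J\mid X_{t_k}).
\]
They satisfy $0\le q_k\le\E\norm{U}^2\le R$ and $0\le H_k\le H(J)$. The
discretization error and the score error of step $k$ are
\begin{equation}
\label{eq:Dk}
    D_k:=\tfrac12h_kq_{k-1}-(H_{k-1}-H_k),
    \qquad
    A_k:=h_k\,\E\norm{(M_{t_{k-1}}-\widehat M_{t_{k-1}})(X_{t_{k-1}})}^2 .
\end{equation}

\begin{lemma}
\label{lem:step}
Under Assumption~\ref{ass:target}, for any grid and $1\le k\le K$,
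\begin{gather}
    \KL\bigl(P_{t_k}\,\|\,\Law(\widetilde Y_k)\bigr)
    \le\KL\bigl(P_{t_{k-1}}\,\|\,\Law(\widetilde Y_{k-1})\bigr)
    +D_k+\tfrac12A_k,
    \label{eq:step}\\
    D_k\le h_k(q_{k-1}-q_k).
    \label{eq:drop}
\end{gather}
\end{lemma}

\begin{proof}
The noises $N_i:=X_{t_i}-U$ are jointly Gaussian and independent of $J$, with
$\operatorname{Cov}(N_i)=\eta_i^{-1}I_d$ and
$\operatorname{Cov}(N_k,N_{k-1})=\eta_k^{-1}I_d$. Hence $N_k-a_kN_{k-1}$ is
uncorrelated with $N_{k-1}$ and has covariance $\sigma_k^2I_d$. This gives the
usual regression formula (cf.~\cite{HJA})
\[
    X_{t_k}=a_kX_{t_{k-1}}+(1-a_k)U+\sigma_kG,
\]
where $G\sim\mathcal N(0,I_d)$ is independent of $(J,X_{t_{k-1}})$.

Condition on $X_{t_{k-1}}=x$. The bijection
$z\mapsto(z-a_kx-(1-a_k)M_{t_{k-1}}(x))/\sigma_k$ preserves KL. It sends
$X_{t_k}$ to $Y=V+G$, and the law of the step \eqref{eq:sampler} from $x$ to
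$\mathcal N(b,I_d)$, where
\[
    V=\sqrt{h_k}\,\bigl(U-M_{t_{k-1}}(x)\bigr),
    \qquad
    b=\sqrt{h_k}\,(\widehat M_{t_{k-1}}-M_{t_{k-1}})(x).
\]
Since $V$ is conditionally centered and $q_{k-1},H_{k-1}$ are finite,
Lemma~\ref{lem:mixture} applies for almost every $x$. As $X_{t_{k-1}}$ is
$X_{t_k}$ plus independent noise, the posterior of $J$ given both is its
posterior given $X_{t_k}$. Therefore the quantities
\[
    \E\norm{V}^2,\qquad \E\norm{V-\E[V\mid Y]}^2,\qquad I(J;Y),\qquad \norm{b}^2
\]
average over $x\sim P_{t_{k-1}}$ to $h_kq_{k-1}$, $h_kq_k$, $H_{k-1}-H_k$ and
$A_k$, respectively. Thus $\Delta$ averages to $D_k$. The first two quantities
differ by $\E\norm{\E[V\mid Y]}^2$, so the inequality of
Lemma~\ref{lem:mixture} gives \eqref{eq:drop}.

By the identity of Lemma~\ref{lem:mixture}, the mean divergence between the two
transition laws is $D_k+\frac12A_k$. By the chain rule, the right side of
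\eqref{eq:step} is then the divergence between the laws of
$(X_{t_{k-1}},X_{t_k})$ and $(\widetilde Y_{k-1},\widetilde Y_k)$. Passing to
the second marginals cannot increase it.
\end{proof}

\begin{remark}
The grid does not require exact knowledge of $H(J)$. If any $\alpha>0$ is used
to define $\Lambda$ and \eqref{eq:grid}, the proof in Appendix~\ref{app:main}
gives \eqref{eq:main} with $\alpha R+2H(J)$ in place of $4H(J)$.
\end{remark}

\begin{remark}
For this channel, the I-MMSE identity is a consequence of the argument. Each
$D_k$ is nonnegative, by Lemma~\ref{lem:mixture} with $b=0$. So \eqref{eq:drop}
shows that the MMSE is monotone in $\eta$ and that, on every grid,
\[
    0\le\frac12\sum_{k=1}^Kh_kq_{k-1}
    -\bigl(I(J;X_\delta)-I(J;X_T)\bigr)\le R\max_kh_k .
\]
Letting the mesh tend to zero gives the identity in integral form.
Theorem~\ref{thm:main} does not use this limit.
\end{remark}

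\section*{Limitations}

Jensen's inequality costs a constant: for large $K$, the discretization term in
\eqref{eq:main} is about twice what the I-MMSE argument of \cite{RP} gives. We
do not claim that the grid or the remaining logarithm is optimal, and schedules
adapted to the target can do better \cite{W}. As in \cite{AB}, the components
share a known isotropic covariance, and score accuracy is assumed on the grid
that the theorem provides. Our grid differs from the one constructed there.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The sequence \eqref{eq:grid} increases strictly from $\eta_{\min}$ to
$\eta_{\max}$, so it defines a $K$-step grid. Let $D:=\sum_{k=1}^KD_k$, which
is finite by \eqref{eq:Dk}. Iterating \eqref{eq:step} gives
\[
    \KL(P_\delta\,\|\,\widehat P_{T-\delta})
    \le\KL\bigl(P_T\,\|\,\mathcal N(0,TI_d)\bigr)+D+\frac12\sum_{k=1}^KA_k .
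\]

The law $P_T$ is the average of $\mathcal N(Z,TI_d)$ over $Z$. By convexity of
KL, the initialization term is at most $\E\norm{Z}^2/(2T)=R/(2T)$.

For the score term, $(t_{k-1}+\eps^2)/(t_k+\eps^2)\le t_{k-1}/t_k$ gives
\[
    h_k\Bigl(\frac{t_{k-1}+\eps^2}{t_{k-1}}\Bigr)^2
    =\frac{t_{k-1}-t_k}{t_{k-1}^2}\cdot\frac{t_{k-1}+\eps^2}{t_k+\eps^2}
    \le\frac1{t_k}-\frac1{t_{k-1}} .
\]
Hence $\sum_kA_k\le e_{\mathrm{apx}}$, by \eqref{eq:convert} and
Assumption~\ref{ass:score}.

For the discretization term, put $\theta:=1-e^{-\Lambda/K}\le\Lambda/K<\frac12$.
The steps are $h_k=\theta\alpha e^{k\Lambda/K}$. Setting $h_0:=\theta\alpha$,
we have $h_k-h_{k-1}=\theta h_k$ for $1\le k\le K$. Sum \eqref{eq:drop} by
parts, and then substitute $h_kq_{k-1}=2D_k+2(H_{k-1}-H_k)$ from \eqref{eq:Dk}:
\[
    D\le\sum_{k=1}^Kh_k(q_{k-1}-q_k)
    =h_0q_0-h_Kq_K+\theta\sum_{k=1}^Kh_kq_{k-1}
    \le\theta\bigl(\alpha R+2D+2H(J)\bigr).
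\]
Since $\alpha R=2H(J)$, rearranging gives
\[
    D\le\frac{4H(J)\,\theta}{1-2\theta}\le\frac{4H(J)\,\Lambda}{K-2\Lambda},
\]
which proves \eqref{eq:main}.

Finally, $\Lambda\le\log(1+e^{\ell})\le1+\ell$. If $K\ge4(2+\ell)$, then
$K-2\Lambda\ge K/2$, and so
\[
    \frac{4H(J)\,\Lambda}{K-2\Lambda}
    \le\frac{8H(J)(1+\ell)}{K}
    \le\frac{4H(J)}{K}(2+\ell)^2 .
\]
This proves \eqref{eq:AB}. \qed

\end{document}
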